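# Order selection for linear dynamical systems without a stability margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear dynamical systems are hidden Markov models with a Gaussian vector state, and the dimension of that state is commonly chosen by the Bayesian information criterion (BIC). The classical consistency theorems for this choice maximize the likelihood only over systems whose Kalman filter is stable with a prescribed margin $\delta>0$. We determine what happens when the margin shrinks or is absent. With $n$ observations, $r$ superfluous states raise the maximized log-likelihood by
$$\lfloor r/2\rfloor\log\min(n,1/\delta)+O(\log\log n)$$
almost surely, whatever the dimension of the observations. Consequently, BIC is strongly consistent with no margin and with a range of orders that grows with $n$. Without a margin, the critical penalty is $\frac12\log n$ per state, and the Hannan–Quinn criterion is inconsistent for every choice of its constant. For ARMA models, the critical penalty is exactly half of the BIC penalty.

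## 1 Introduction

A linear dynamical system (LDS) explains a time series by a hidden vector state which evolves linearly and is observed in Gaussian noise. Such systems are used in tracking and control [1], econometrics [2] and sequence learning [3], and they include the ARMA models. Fitting one requires a choice of the dimension of the state, called the order. The usual method is to maximize the likelihood for each order and subtract a penalty, most often that of BIC [4]. This paper studies how large the penalty must be when the likelihood is maximized over all stationary systems.

Order selection for linear time series has a long history. For autoregressions, [5] show that a penalty of order $\log\log n$ is enough for strong consistency. Hannan extended this to ARMA models [6] and to multivariate systems [7]; see also [8, Chapter 5]. These extensions restrict the search. The zeros of the fitted moving average part, which are the poles of the Kalman filter, must stay at a prescribed distance $\delta>0$ from the unit circle. The restriction matters because an overfitted system is not identifiable. A superfluous pole can cancel a superfluous zero anywhere, so the likelihood ratio is governed by the maximum of a random field indexed by the place of cancellation [9, 10, 11]. The margin keeps this index set compact. However, a valid $\delta$ depends on the unknown system, and the criterion as usually defined has no margin.

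Removing prior restrictions from order estimators is a general problem. For Markov chains, [12] prove that BIC needs no bound on the order and ask for the minimal penalty, a question pursued in [13]. The authors of [14] argue that compactness assumptions should be removed as well. They treat location mixtures and single out hidden Markov models as the unresolved case. Later work on BIC for hidden Markov models and other dependent models includes [15, 16, 17]. We know of no result that decides whether BIC is consistent for an LDS without the margin, even for scalar observations and a known bound on the order. There is reason for doubt. In sinusoidal regression, a free frequency gains about $\log n$ in log-likelihood [18, 19, 20], and an LDS can imitate a sinusoid. The overfit is therefore at least of the same order as the BIC penalty, and constants matter.

We answer the question by computing the overfit up to $O(\log\log n)$, for an arbitrary sequence of margins (Theorem 1). Every two superfluous states gain $\log\min(n,1/\delta)$, and no arrangement of repeated, clustered or nearly cancelling poles gains more. It follows that BIC is strongly consistent without a margin. It also follows that a $\log\log n$ penalty can be consistent only if the margin is at least a negative power of $\log n$ (Corollary 1). We then treat the pair of orders of an ARMA model (Theorem 2).

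The proof uses the method of mixtures for self-normalized martingales [21, 22]. We combine it with a separate estimate of the quadratic variation and a union bound over a finite cover, a scheme also used for dependent regression in [23, 24]. Our estimate rests on a blockwise small-ball argument, as in [23], and on a Turán-type inequality [25]. The main observation is that only the poles of the filter need to be discretized. Moving these poles multiplies the whole space of fitted residuals by a single operator close to the identity, even when the poles lie on the unit circle.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\rho(\cdot)$ for the spectral radius. A sequence $(x_t)_{t\ge0}$ is identified with the power series $x(z)=\sum_t x_tz^t$, so products are convolutions. We set $\|x\|_1=\sum_t|x_t|$, $\|x\|_2^2=\sum_t|x_t|^2$ and $\|x\|_{[n]}^2=\sum_{t<n}|x_t|^2$. The inner product associated with the last of these is $\langle\cdot,\cdot\rangle_{[n]}$. Eigenvalues and zeros are counted with multiplicity.

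## 2 Setup

Section 2.1 describes the systems that are fitted, and Section 2.2 defines the order estimator.

### 2.1 Background about linear dynamical systems

An LDS with observations in $\mathbb R^m$ and state in $\mathbb R^d$ is written in innovation form as
$$s_{t+1}=As_t+Ke_t,\qquad X_t=Hs_t+e_t, \tag{1}$$
where the $e_t$ are i.i.d. $N(0,\Omega)$ and $\Omega$ is positive definite. Its parameter is $\theta=(A,K,H,\Omega)$. When $\rho(A)<1$, equation (1) has a unique stationary solution. The case $d=0$ is white noise, and the spectral radius of an empty matrix is taken to be zero.

The steady-state Kalman filter has transition matrix $B=A-KH$, since $s_{t+1}=Bs_t+KX_t$. The innovations are recovered from the observations and the initial state by
$$e=FX-H(I-zB)^{-1}s_0,\qquad F(z)=I-zH(I-zB)^{-1}K. \tag{2}$$
The inverse filter is $F(z)^{-1}=I+zH(I-zA)^{-1}K$. For $0\le\delta\le1$, define
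$$\Theta_d(\delta)=\{\theta\text{ with state dimension }d:\ \rho(A)<1,\ \rho(B)\le1-\delta\}.$$
The choice $\delta=0$ imposes no restriction on the law. By spectral factorization, every stationary Gaussian state-space model with a stable transition matrix, $d$ states and a nonsingular innovation covariance has a representation in $\Theta_d(0)$ [8, Chapter 1]. The families of laws increase with $d$, because an unused state can always be added.

### 2.2 Model

We observe $X_0,\dots,X_{n-1}$. Let $\ell_n(\theta)$ be the exact log-likelihood of these observations under the stationary solution of (1). Given deterministic margins $\delta_n$, put
$$\Lambda_n(d)=\sup_{\theta\in\Theta_d(\delta_n)}\ell_n(\theta),\qquad T_n=\min(n,1/\delta_n),$$
with $T_n=n$ when $\delta_n=0$. Thus $T_n$ is the longest memory available to a fitted filter.

Given a penalty $\pi_n\ge0$ per state and a cutoff $\bar d_n$, the order estimator is
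$$\widehat d_n\in\operatorname*{argmax}_{0\le d\le\bar d_n}\{\Lambda_n(d)-d\,\pi_n\}. \tag{3}$$
A system of order $d$ has $2md+m(m+1)/2$ free parameters, so BIC corresponds to $\pi_n=m\log n$. The Hannan–Quinn criterion takes $\pi_n$ proportional to $\log\log n$.

## 3 Main result

We first state the assumptions and the result for general systems. ARMA models follow in Section 3.1.

**Assumption 1.** The observations are the stationary solution of (1) for a parameter $\theta_0=(A_0,K_0,H_0,\Omega_0)$ with $d_0$ states. This system is controllable and observable, $\rho(A_0)<1$ and $\rho(B_0)<1$.

**Assumption 2.** For all large $n$, $0\le\delta_n\le1-\rho(B_0)$.

Assumption 1 says that $d_0$ is the true order and that the true spectral density is nonsingular. No bound on either spectral radius is known to the estimator. Assumption 2 says that the true system eventually belongs to the search space. It holds automatically if $\delta_n\to0$, and in particular if $\delta_n=0$.

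**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are nonrandom constants $C$ and $C_d$, depending only on $\theta_0$ and on $(\theta_0,d)$ respectively, such that the following statements hold almost surely.*

*(i) For every $d\ge d_0$ and all large $n$,*
$$\left|\Lambda_n(d)-\Lambda_n(d_0)-\left\lfloor\frac{d-d_0}{2}\right\rfloor\log T_n\right|\le C_d\log\log n. \tag{4}$$

*(ii) For every $d<d_0$ and all large $n$, $\ \Lambda_n(d)-\Lambda_n(d_0)\le-\sqrt n/2$.*

*(iii) For all large $n$, simultaneously for all $1\le d\le\frac12\log n$,*
$$\Lambda_n(d)-\Lambda_n(d_0)\le\lfloor d/2\rfloor\log T_n+Cd^2\log\log n.$$

For a fixed positive margin, (4) recovers the classical $O(\log\log n)$ bound. Without a margin, the leading term is $\lfloor(d-d_0)/2\rfloor\log n$. A conjugate pair of poles uses two states and can be placed at about $T_n$ distinguishable frequencies. A real pole has only logarithmically many distinguishable positions, which explains the integer part. The number of outputs $m$ affects only the remainder.

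**Corollary 1.** *Suppose Assumptions 1 and 2 hold. In (a) and (b), suppose also that $\log T_n/\log n\to\gamma$, that $\pi_n/\log n\to c\in[0,\infty)$, and that $\bar d_n=o(\log n/\log\log n)$.*

*(a) If $c>\gamma/2$ and $\bar d_n\ge d_0$ eventually, then almost surely $\widehat d_n=d_0$ for all large $n$.*

*(b) If $c<\gamma/2$ and $\bar d_n\ge d_0+2$ eventually, then almost surely $\widehat d_n>d_0$ for all large $n$. If moreover $\bar d_n\to\infty$, then $\widehat d_n\to\infty$ almost surely.*

*(c) Let $\bar d_n$ be a constant which is at least $d_0+2$. Some penalty of the form $\pi_n=c'\log\log n$ gives $\widehat d_n\to d_0$ almost surely if and only if $\log T_n=O(\log\log n)$.*

The unrestricted likelihood has $\gamma=1$, and BIC has $c=m>1/2$. Hence BIC is strongly consistent with $\delta_n=0$. Taking, for example, $\bar d_n=\lfloor\sqrt{\log n}\rfloor$ gives an estimator which uses no prior information about the system. For the same search space, the orders selected by the Hannan–Quinn criterion and by Akaike's criterion tend to infinity.

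### 3.1 ARMA models

Let $m=1$. An ARMA$(p,q)$ model is a system with $F=\alpha/\beta$, where $\alpha$ and $\beta$ are real polynomials with constant term one and degrees at most $p$ and $q$. The polynomial $\alpha$ has no zero in $|z|\le1$, and the reciprocals of the zeros of $\beta$ have modulus at most $1-\delta_n$. Such a model has a realization (1) with $\max(p,q)$ states in which $\det(I-zA)=\alpha$ and $\det(I-zB)=\beta$.

Let $\Lambda_n(p,q)$ be the maximized exact log-likelihood. Let $(\widehat p_n,\widehat q_n)$ maximize $\Lambda_n(p,q)-(p+q)\pi_n$ over $0\le p,q\le\bar d_n$. The two orders are now selected separately, and the penalty is charged per coefficient.

**Assumption 3.** The observations are a stationary Gaussian ARMA process. Its polynomials $\alpha_0,\beta_0$ are coprime, have degrees exactly $p_0,q_0$, and have no zeros in $|z|\le1$.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold. For fixed $p\ge p_0$ and $q\ge q_0$, almost surely*
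$$\Lambda_n(p,q)-\Lambda_n(p_0,q_0)=\left\lfloor\frac{\min(p-p_0,\,q-q_0)}{2}\right\rfloor\log T_n+O(\log\log n). \tag{5}$$
*Suppose further that $\log T_n/\log n\to\gamma$, that $\pi_n/\log n\to c\in[0,\infty)$, and that $\max(p_0,q_0)+2\le\bar d_n=o(\log n/\log\log n)$ for large $n$. If $c>\gamma/4$, then almost surely $(\widehat p_n,\widehat q_n)=(p_0,q_0)$ for all large $n$. If $c<\gamma/4$, then almost surely $(\widehat p_n,\widehat q_n)\ne(p_0,q_0)$ for all large $n$.*

Here BIC has $c=1/2$. Without a margin, multiplying its penalty by a constant preserves consistency if the constant exceeds $1/2$, and destroys consistency if the constant is below $1/2$.

**Remark 1.** All these results also hold for the prediction error criteria in which the initial state is set to zero or is fitted. Our upper bounds hold for every initial state, and our lower bounds are obtained from the zero initial state.

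## 4 Conclusion

We computed the likelihood gained by overfitting a linear dynamical system as a function of the stability margin. The margin in the classical theory is unnecessary for BIC, whereas $\log\log n$ penalties need a margin that is at least inverse polylogarithmic. Without a margin, the critical penalty is $\frac12\log n$ per state, or $\frac14\log n$ per ARMA coefficient.

Three limitations remain. The innovations are assumed Gaussian, while the fixed-margin theorems allow more general noise. The cutoff may grow only as $o(\log n/\log\log n)$. Finally, the behavior exactly at the critical penalty depends on the $\log\log n$ term in (4), which we have not identified.

## Appendix

Section A.1 contains the lemmas. Sections A.2–A.4 prove the results of Section 3.

## A Proofs in Section 3

Replacing $X_t$ by $\Omega_0^{-1/2}X_t$ preserves the model classes and shifts every log-likelihood by the same amount. We therefore assume $\Omega_0=I$. Let $\epsilon_t$ be the true innovations, and let $\boldsymbol\epsilon_n$ be the $n\times m$ matrix with rows $\epsilon_0,\dots,\epsilon_{n-1}$. Likelihoods will be compared with
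$$\ell_n^\circ=-\tfrac{nm}{2}\log(2\pi)-\tfrac12|\boldsymbol\epsilon_n|^2.$$
The letter $C$ denotes a nonrandom constant which may depend on $\theta_0$ and may change from line to line.

### A.1 Useful lemmas and their proofs

Let $\mathcal A_D$ be the collection of multisets $a=\{a_1,\dots,a_D\}$ in the closed unit disc that are invariant under complex conjugation. Define
$$Q_a(z)=\prod_{i=1}^D(1-a_iz),\qquad \mathcal K(a)=\{u/Q_a:\ u\text{ a real polynomial},\ \deg u<D\}.$$
For $g\in\mathcal K(a)^m$ and $h\in\mathcal K(a)$, put
$$v(g,h)=z\,g^\top\epsilon+h.$$
Its coefficient at time $t$ depends only on $\epsilon_0,\dots,\epsilon_{t-1}$. The first $n$ coefficients of these series form a random subspace $\mathcal V_n(a)$ of $\mathbb R^n$. Let $\Pi_n(a)$ be the orthogonal projection onto it, and let
$$\Gamma_n(a)=|\Pi_n(a)\boldsymbol\epsilon_n|^2.$$
For a point $x$ of the closed unit disc, write $\tau_n(x)=\min\{n,1/(1-|x|)\}$.

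**Lemma 1.** *Let $a\in\mathcal A_D$ and let $g$ have entries in $\mathcal K(a)$. For all positive integers $\kappa$ and $J$,*
$$\|g\|_{[J\kappa]}\le(2J)^D\|g\|_{[D\kappa]}.$$

*Proof.* Let $S$ be the left shift on sequences. Since $Q_ag$ has degree less than $D$, we have $\prod_i(S-a_i)g=0$. Hence $\prod_i(S^\kappa-b_i)g=0$, where $b_i=a_i^\kappa$.

By Newton's interpolation formula, the remainder of $y^j$ modulo $\prod_i(y-b_i)$ is
$$\sum_{l=0}^{\min(j,D-1)}\mathsf h_{j-l}(b_1,\dots,b_{l+1})\prod_{i\le l}(y-b_i).$$
Here $\mathsf h_{j-l}$ is the complete homogeneous symmetric polynomial, which has $\binom jl$ monomials. As $|b_i|\le1$, the absolute values of the coefficients of the remainder sum to at most
$$\sum_{l<D}\binom jl2^l\le(2j+1)^{D-1}.$$
Therefore $\|S^{j\kappa}g\|_{[\kappa]}\le(2J)^{D-1}\|g\|_{[D\kappa]}$ for $0\le j<J$. Summing over $j$ proves the claim. ∎

In Lemmas 2–4, $N$ is a power of two which is large enough in terms of $m$, and $L=\log N$. The pairs $(g,h)$ form a space of dimension $(m+1)D$, on which we use the Euclidean norm
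$$\|(g,h)\|_*^2=N\|g\|_{[N]}^2+\|h\|_{[N]}^2.$$

**Lemma 2.** *Fix $1\le D\le2L$ and $a\in\mathcal A_D$. With probability at least $1-e^{-L^3}$, for all $(g,h)$ and all $N/2\le n\le N$,*
$$L^{-21D}\|(g,h)\|_*\le\|v(g,h)\|_{[n]}\le L^3\|(g,h)\|_*. \tag{6}$$

*Proof.* Choose an orthonormal basis for $\|\cdot\|_*$. For each basis element $(g,h)$, each of the first $N$ coefficients of $zg^\top\epsilon$ is centered Gaussian with variance at most $1/N$. Outside an event of probability $2(m+1)DNe^{-L^4/2}$, all these coefficients have modulus at most $L^2/\sqrt N$. Then $\|v\|_{[N]}\le1+L^2$ for each basis element. The upper bound in (6) follows because $\sqrt{(m+1)D}\,(1+L^2)\le L^3$.

For the lower bound, take $\lceil L^4\rceil$ consecutive blocks in $[0,N/2)$, each of length $b=\lfloor N/(2\lceil L^4\rceil)\rfloor$. Apply Lemma 1 with $\kappa=\lfloor b/(2D)\rfloor$ and $J=\lceil N/\kappa\rceil$. Since $2J\le L^6$, we obtain
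$$\|g\|_{[\lfloor b/2\rfloor]}\ge L^{-6D}\|g\|_{[N]}, \tag{7}$$
and the same inequality holds for $h$. Fix $(g,h)$ with $\|(g,h)\|_*=1$.

Suppose first that $\sqrt N\|g\|_{[N]}<L^{-10D}$. Then $\|h\|_{[N]}\ge1/2$. On the event where the upper bound holds,
$$\|v(g,h)\|_{[N/2]}\ge\tfrac12L^{-6D}-L^{3-10D}\ge L^{-20D}.$$

Suppose next that $\sqrt N\|g\|_{[N]}\ge L^{-10D}$. Conditionally on the innovations before a block, the restriction of $v(g,h)$ to that block has the form $M\zeta+\mu$. Here $\zeta$ is standard Gaussian, $\mu$ is fixed, and by (7),
$$|M|^2=\sum_{j=0}^{b-2}(b-1-j)|g_j|^2\ge\frac b2\|g\|^2_{[\lfloor b/2\rfloor]}\ge\frac{L^{-32D}}{9L^4}.$$
For every $x>0$,
$$\mathbb P(|M\zeta+\mu|\le x)\le\sqrt e\;\mathbb E\,e^{-|M\zeta+\mu|^2/(2x^2)}\le\sqrt e\,\det(I+MM^\top/x^2)^{-1/2}\le\frac{\sqrt e\,x}{|M|}.$$
At $x=L^{-20D}$ this is at most $1/e$. Conditioning successively on the blocks gives
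$$\mathbb P\big(\|v(g,h)\|_{[N/2]}\le L^{-20D}\big)\le e^{-L^4}.$$

The unit sphere has an $L^{-24D}$-net with at most $(3L^{24D})^{(m+1)D}\le e^{CL^2\log L}$ points. Take a union bound over this net and extend to the sphere by the upper bound in (6). This gives the lower bound $L^{-20D}-L^{3-24D}\ge L^{-21D}$. The total failure probability is at most $e^{-L^3}$. ∎

**Lemma 3.** *Fix $D$ and $a$ as in Lemma 2, and let $0\le y\le L^3$. With probability at least $1-e^{-y}-e^{-L^3}$, inequality (6) holds and*
$$\max_{N/2\le n\le N}\Gamma_n(a)\le2y+CD^2\log L.$$

*Proof.* Let $Z_n$ be the matrix, in an orthonormal basis for $\|\cdot\|_*$, of the map from $(g,h)$ to the first $n$ coefficients of $v(g,h)$. Its rows are predictable. For every $(m+1)D\times m$ matrix $W$, the process
$$\exp\big\{\operatorname{tr}(W^\top Z_n^\top\boldsymbol\epsilon_n)-\tfrac12|Z_nW|^2\big\}$$
is therefore a martingale in $n$ with mean one. Give the entries of $W$ independent $N(0,1/\lambda)$ laws and integrate. With $G_n=Z_n^\top Z_n$, this produces the martingale
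$$\det(I+G_n/\lambda)^{-m/2}\exp\big\{\tfrac12\operatorname{tr}\big(\boldsymbol\epsilon_n^\top Z_n(G_n+\lambda I)^{-1}Z_n^\top\boldsymbol\epsilon_n\big)\big\}.$$
By Ville's maximal inequality, it stays below $e^y$ with probability at least $1-e^{-y}$.

Choose $\lambda=L^{-42D-3}$. When (6) holds,
$$G_n+\lambda I\preceq(1+L^{-3})G_n,\qquad \log\det(I+G_n/\lambda)\le CD^2\log L.$$
Since $\Pi_n(a)=Z_nG_n^{-1}Z_n^\top$, we conclude that $\Gamma_n(a)\le(1+L^{-3})(2y+CD^2\log L)$. The claim follows from $y\le L^3$. ∎

The next lemma makes these bounds uniform over the poles. Each conjugate pair is charged according to its memory.

**Lemma 4.** *Almost surely, the following holds for all large powers of two $N$. For all $N/2\le n\le N$, $1\le D\le L$ and $a\in\mathcal A_D$, we have $\Gamma_n(a)\le L^3$ and*
$$\Gamma_n(a)\le2\sum_{i:\ \operatorname{Im}a_i>0}\log\tau_N(a_i)+CD^2\log L. \tag{8}$$
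*Moreover, for all $g\in\mathcal K(a)^m$ and $h\in\mathcal K(a)$,*
$$\|v(g,h)\|_{[n]}\ge\tfrac14L^{-21D}\sqrt N\,\|g\|_{[N]}. \tag{9}$$

*Proof.* The proof has four parts. In (I)–(III), let $D\le2L$ and let $\eta$ be either $N^{-3}$ or $L^{-4}$.

(I): *Rounding the poles.* Give a point $x$ of the closed disc the level $j=\lceil\log_2\tau_N(x)\rceil$. Round its real and imaginary parts toward zero to multiples of $\eta2^{-j}$, and call the result $x'$. Rounding commutes with conjugation, and
$$|x'|\le|x|,\qquad |x-x'|\le\frac{2\eta}{\tau_N(x)},\qquad 1-|x'|\le3\cdot2^{-j}. \tag{10}$$
By the last inequality, level $j$ produces at most $C2^j\eta^{-2}$ rounded points. At most $C\eta^{-1}$ of them are real.

To each $x$ with $\operatorname{Im}x\ge0$, attach a label which records $j$, $x'$, and whether $x$ is real. Give the label weight $1$ if $x$ is real, and weight $2^{-j}$ otherwise. The total weight of all labels is at most $W_\eta=C\eta^{-2}L$.

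The *code* of $a\in\mathcal A_D$ is the list of labels of its points in the closed upper half-plane. The weight $\varpi$ of a code is the product of the weights of its labels. A code determines the rounded multiset $a'\in\mathcal A_D$. For a given $D$, the codes have total weight at most $(2W_\eta)^D$. Each has weight at least $(2N)^{-D}$, so there are at most $e^{CL^2}$ codes altogether.

(II): *A weighted union bound.* Apply Lemma 3 to the rounded multiset of each code, with
$$y=\log(1/\varpi)+D\log(4W_\eta)+2\log L\le CL^2.$$
The total failure probability, over all codes and all $D\le2L$, is at most $L^{-2}+e^{CL^2-L^3}$. This is summable along powers of two. Hence, almost surely for large $N$, every rounded multiset satisfies (6) and
$$\Gamma_n(a')\le2\sum_{i:\ \operatorname{Im}a_i>0}\log\tau_N(a_i)+CD\log(1/\eta)+CD^2\log L. \tag{11}$$
Here we used $2^j\le2\tau_N(a_i)$.

(III): *Effect of rounding on the subspace.* Put $M=Q_a/Q_{a'}$. Multiplication by $M$ maps $\mathcal K(a)$ onto $\mathcal K(a')$, and $v(Mg,Mh)=Mv(g,h)$. It therefore maps $\mathcal V_n(a)$ onto $\mathcal V_n(a')$. Each factor of $M$ has the form
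$$\frac{1-xz}{1-x'z}=1+\frac{(x'-x)z}{1-x'z}.$$
By (10), the last fraction has $\ell^1$ norm at most $2\eta$ modulo $z^N$. The same is true when $x$ and $x'$ are exchanged. This norm is submultiplicative and bounds the operator norm of multiplication. Thus, as operators on $\mathbb R^n$ for any $n\le N$,
$$\|M^{\pm1}-I\|\le(1+2\eta)^D-1\le4D\eta. \tag{12}$$
Write $\Pi=\Pi_n(a)$ and $\Pi'=\Pi_n(a')$. By (12), both $\|(I-\Pi')\Pi\|$ and $\|(I-\Pi)\Pi'\|$ are at most $4D\eta$. Consequently,
$$\|\Pi-\Pi'\|\le8D\eta. \tag{13}$$

(IV): *Using both meshes.* First take $\eta=N^{-3}$. Almost surely $|\boldsymbol\epsilon_N|^2\le2mN$ for large $N$. Then (11) and (13) give
$$\Gamma_n(a)\le L^3\qquad\text{for all }D\le2L\text{ and all }a\in\mathcal A_D. \tag{14}$$

Now take $\eta=L^{-4}$ and $D\le L$. Both $\mathcal V_n(a)$ and $\mathcal V_n(a')$ lie in $\mathcal V_n(a\uplus a')$, where $a\uplus a'\in\mathcal A_{2D}$ is the union with multiplicities. Therefore
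$$|\Gamma_n(a)-\Gamma_n(a')|\le\|\Pi-\Pi'\|\,\Gamma_n(a\uplus a')\le8DL^{-4}L^3\le8.$$
Together with (11), this proves (8). To obtain (9), apply (6) for $a'$ to $(Mg,Mh)$ and use $\|M^{\pm1}\|\le2$. ∎

Call a parameter $\theta$ *competitive* at time $n$ if $\ell_n(\theta)\ge\ell_n^\circ-\sqrt n$. Let $F_0$ denote the filter of the true system.

**Lemma 5.** *Suppose Assumption 1 holds. Almost surely, the following holds for all large $n$, all $d\le\frac12\log n$ and all $\theta\in\Theta_d(0)$. Let $D=d+d_0$, and let $a$ consist of the eigenvalues of $B$ and of $A_0$. Then*
$$\ell_n(\theta)\le\ell_n^\circ+\sum_{i:\ \operatorname{Im}a_i>0}\log\tau_n(a_i)+C(1+D^2)\log\log n. \tag{15}$$
*If $\theta$ is competitive, then also*
$$\|FF_0^{-1}-I\|_{[n]}\le(\log n)^{CD}\,n^{-1/4}. \tag{16}$$

*Proof.* Given the initial state, the map from innovations to observations has Jacobian one. The exact likelihood is an average of these conditional likelihoods, so it is at most the conditional likelihood at some initial state $s$. Let $E$ be the $n\times m$ matrix of the residuals (2) for this $s$. Maximizing over $\Omega$ gives
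$$\ell_n(\theta)\le-\tfrac n2\log\det(E^\top E/n)-\tfrac{nm}2(1+\log2\pi). \tag{17}$$

The observations satisfy $X=F_0^{-1}\epsilon+H_0(I-zA_0)^{-1}s_0$, where $s_0$ is the true initial state. Hence the residual series equals $\epsilon+zG\epsilon+h$, with
$$zG=FF_0^{-1}-I,\qquad h=FH_0(I-zA_0)^{-1}s_0-H(I-zB)^{-1}s.$$
We have $Q_a=\det(I-zB)\det(I-zA_0)$. By Cramer's rule, all entries of $G$ and $h$ belong to $\mathcal K(a)$. Thus $E=\boldsymbol\epsilon_n+\Delta$, where every column of $\Delta$ belongs to $\mathcal V_n(a)$. If $D=0$, this space is $\{0\}$. Otherwise we apply Lemma 4, with $N$ the least power of two that is at least $n$.

Write $\Pi=\Pi_n(a)$. Then
$$E^\top E=R+U^\top U,\qquad R=\boldsymbol\epsilon_n^\top(I-\Pi)\boldsymbol\epsilon_n,\qquad U=\Pi\boldsymbol\epsilon_n+\Delta.$$
The law of the iterated logarithm and the bound $\Gamma_n(a)\le L^3$ give $|R/n-I|^2\le C(\log\log n)/n$, uniformly in $a$. It follows that
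$$\log\det(R/n)\ge\operatorname{tr}(R/n)-m-\frac{C\log\log n}{n}.$$
Since $0\prec R\preceq2nI$, we also have
$$\log\det(R+U^\top U)\ge\log\det R+\log\Big(1+\frac{|U|^2}{2n}\Big).$$
Insert these inequalities and $\operatorname{tr}R=|\boldsymbol\epsilon_n|^2-\Gamma_n(a)$ into (17). This yields
$$\ell_n(\theta)\le\ell_n^\circ+\frac12\Gamma_n(a)+C\log\log n-\frac n2\log\Big(1+\frac{|U|^2}{2n}\Big). \tag{18}$$
Now (8) and $\tau_N\le2\tau_n$ imply (15).

If $\theta$ is competitive, (18) gives $|U|^2\le9\sqrt n$ for large $n$. Therefore $|\Delta|\le|U|+\Gamma_n(a)^{1/2}\le4n^{1/4}$. Applying (9) to each column of $\Delta$ proves (16). ∎

The last lemma constructs filters that attain the upper bound. Let $\xi$ be the first coordinate of $\epsilon$.

**Lemma 6.** *Fix $k\ge1$. Almost surely, for all large $n$ with $T_n>(\log n)^{10}$, there are $w\in(0,1)$ with $w\ge\delta_n$, a real number $\nu$, and frequencies $\omega_1,\dots,\omega_k$ such that*
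$$\psi(z)=\nu\sum_{i=1}^k\sum_{j\ge1}(1-w)^j\cos(j\omega_i)z^j$$
*satisfies $\|\psi\|_1\le1/\log n$, $\ \sum_jj\psi_j^2\le1$, and*
$$\langle\xi,\psi\xi\rangle_{[n]}-\tfrac12\|\psi\xi\|_{[n]}^2\ge k\log T_n-10k\log\log n. \tag{19}$$

*Proof.* In this proof $L=\log n$, and constants may depend on $k$. Set $w=L^4/T_n$. Then $w\ge\delta_n$, $nw\ge L^4$ and $w\le L^{-6}$. For $\omega\in[1,2]$, define
$$u_\omega(z)=2\sqrt{w/n}\,\sum_{j\ge1}(1-w)^j\cos(j\omega)z^j,\qquad Y(\omega)=\langle\xi,u_\omega\xi\rangle_{[n]}.$$
Summing geometric series gives
$$\|u_\omega\|_1\le2L^{-2},\qquad\sum_jju_{\omega,j}^2\le4L^{-4},\qquad n\|u_\omega\|_2^2=1+O(w). \tag{20}$$
It also gives $n\sum_ju_{\omega,j}u_{\omega',j}=O(w)$ whenever $|\omega-\omega'|\ge1/(2k)$.

Fix $k$ subintervals of $[1,2]$, each of length $1/(2k)$, at mutual distance at least $1/(2k)$. Place a grid of spacing $3wL^2$ in each. Every grid has at most $n$ points and at least $c_1T_nL^{-6}$ points, for some $c_1>0$.

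(I): *Approximation by independent variables.* Let $M_\omega$ be the strictly lower triangular $n\times n$ matrix of multiplication by $u_\omega$. Then $Y(\omega)=\xi^\top M_\omega\xi$, and (20) gives $|M_\omega|^2=1+O(L^{-4})$.

Let $S$ now be the cyclic shift on $\mathbb R^n$ which moves each coordinate one step forward. For $j<n$, the matrix $S^j$ has $j$ entries above the diagonal, and these positions are disjoint for different $j$. Hence
$$|u_\omega(S)-M_\omega|\le\Big(\sum_jju_{\omega,j}^2\Big)^{1/2}+\sqrt n\sum_{j\ge n}|u_{\omega,j}|=O(L^{-2}). \tag{21}$$

Put $\lambda_l=2\pi l/n$, $\ b_l=\operatorname{Re}u_\omega(e^{\mathrm i\lambda_l})$, and $I_l=n^{-1}|\sum_{t<n}\xi_te^{\mathrm it\lambda_l}|^2$. The symmetric part of $u_\omega(S)$ has eigenvalues $b_l$, and
$$\xi^\top u_\omega(S)\xi=\sum_{l=0}^{n-1}b_lI_l.$$
The symmetric part of $M_\omega$ has squared Frobenius norm $|M_\omega|^2/2$. Thus (21) gives $\sum_lb_l^2=\frac12+O(L^{-2})$. Also $b_l=b_{n-l}$ and $I_l=I_{n-l}$, and the $I_l$ with $0<l<n/2$ are independent standard exponential variables.

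The formula for the Poisson kernel shows that, for $\lambda_l\in[0,\pi]$,
$$|b_l|\le C\sqrt{\frac wn}\left(1+\frac{w}{w^2+(\lambda_l-\omega)^2}\right).$$
Let $\mathcal B(\omega)=\{l:|\lambda_l-\omega|\le wL^2\}$. The indices outside this band and its reflection $l\mapsto n-l$ contribute $O(w+L^{-6})=O(L^{-6})$ to $\sum_lb_l^2$. Define
$$Z(\omega)=\sum_{l\in\mathcal B(\omega)}2b_l(I_l-1).$$
The bands of distinct grid points are disjoint, so these variables are independent. Their variances are $1+O(L^{-2})$, and $|2b_l|\le4L^{-2}$.

The difference $Y(\omega)-Z(\omega)$ has the form $\xi^\top M\xi-\operatorname{tr}M$, with $M$ symmetric and $|M|=O(L^{-2})$. The standard tail bound for Gaussian quadratic forms states that
$$\mathbb P\big(|\xi^\top M\xi-\operatorname{tr}M|>4y|M|\big)\le2e^{-y},\qquad y\ge1.$$
Take $y=4L$ and apply the Borel–Cantelli lemma. Almost surely, $Y(\omega)-Z(\omega)=O(1/L)$ uniformly over the grids.

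(II): *A large value in each grid.* Let $x=\{2\log(T_n/L^9)\}^{1/2}$, so that $1\le x\le\sqrt{2L}$. Fix $\omega$ and tilt the probability measure by $e^{xZ}$, where $Z=Z(\omega)$. The variables $I_l$ in the band remain independent exponentials, now with means $(1-2xb_l)^{-1}$. Taylor expansion gives
$$\log\mathbb Ee^{xZ}=x^2/2+O(x^3L^{-2})=x^2/2+o(1).$$
Under the tilted law, $Z$ has mean $x+O(1/L)$ and variance $1+o(1)$, and the Berry–Esseen error is $O(L^{-2})$. The interval $[x,x+1/x]$ therefore has tilted probability at least $c_2/x$, for some $c_2>0$. Undoing the tilt,
$$\mathbb P(Z\ge x)\ge e^{x^2/2+o(1)}\,e^{-x^2-1}\,\frac{c_2}{x}\ge\frac{L^8}{T_n}$$
for large $n$.

By independence, the probability that a given grid contains no point with $Z\ge x$ is at most $e^{-c_1L^2}$. This is summable in $n$. Hence, almost surely for large $n$, the $i$-th grid contains a point $\omega_i$ with $Y(\omega_i)\ge x-O(1/L)$, for each $i\le k$.

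(III): *The quadratic term.* Take $\psi=x\sum_iu_{\omega_i}$. The bounds on $\|\psi\|_1$ and $\sum_jj\psi_j^2$ follow from (20). In fact $\|\psi\|_1=O(L^{-3/2})$. Moreover,
$$\langle\xi,\psi\xi\rangle_{[n]}\ge kx^2-O(1),\qquad n\|\psi\|_2^2=kx^2+O(1).$$

For a fixed tuple of grid points, $\|\psi\xi\|_{[n]}$ is a $\|\psi\|_1$-Lipschitz function of $\xi$ with mean at most $\sqrt n\|\psi\|_2$. By Gaussian concentration, it exceeds $\sqrt n\|\psi\|_2+L\|\psi\|_1$ with probability at most $e^{-L^2/2}$. There are at most $n^k$ tuples. Hence, almost surely, $\|\psi\xi\|_{[n]}^2\le kx^2+O(1)$ for all of them when $n$ is large.

The left side of (19) is therefore at least $kx^2/2-O(1)=k\log T_n-9k\log L-O(1)$. ∎

### A.2 Proof of Theorem 1

(I): *Upper bound for all orders.* If $\theta\in\Theta_d(\delta_n)$, then $B$ has at most $\lfloor d/2\rfloor$ eigenvalues in the open upper half-plane. Each of them satisfies $\tau_n\le T_n$. The eigenvalues of $A_0$ contribute a bounded amount to (15). Thus, almost surely for large $n$ and all $d\le\frac12\log n$,
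$$\Lambda_n(d)\le\ell_n^\circ+\lfloor d/2\rfloor\log T_n+C(1+d^2)\log\log n. \tag{22}$$

(II): *Sharp upper bound for a fixed order.* We use the following fact from realization theory [26, Chapter 7]. If $(B,K,H)$ is controllable and observable, then $\det(\lambda I-B)$ is the monic least common denominator of all minors of $H(\lambda I-B)^{-1}K$. For an arbitrary triple, the product of $\det(\lambda I-B)$ with any such minor is still a polynomial, by the Schur complement formula. The triple $(B_0,K_0,H_0)$ is controllable and observable, because replacing $A_0$ by $A_0-K_0H_0$ preserves both properties.

Fix $d$ and an outcome for which Lemma 5 holds. Consider any sequence of competitive parameters in $\Theta_d(0)$, along sample sizes tending to infinity. By (16), $F\to F_0$ coefficientwise. Equivalently,
$$HB^jK\to H_0B_0^jK_0\qquad\text{for every }j\ge0.$$
The characteristic polynomials of the matrices $B$ have bounded coefficients. Let $\chi$ be one of their limit points.

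Expand the minors as formal series in $1/\lambda$. In the product of $\det(\lambda I-B)$ with a minor, the coefficient of each negative power is zero. Each such coefficient is a continuous function of the characteristic polynomial and of finitely many matrices $HB^jK$. Passing to the limit, the product of $\chi$ with every minor of $H_0(\lambda I-B_0)^{-1}K_0$ is a polynomial. Hence $\det(\lambda I-B_0)$ divides $\chi$.

If $d<d_0$, this is impossible. There are then no competitive parameters for large $n$, and
$$\Lambda_n(d)\le\ell_n^\circ-\sqrt n. \tag{23}$$

If $d\ge d_0$, set $\rho_1=(1+\rho(B_0))/2$. By continuity of the roots of a monic polynomial, for large $n$ every competitive parameter has at most $d-d_0$ eigenvalues of $B$ with modulus above $\rho_1$. At most $\lfloor(d-d_0)/2\rfloor$ of these lie in the open upper half-plane. Every other eigenvalue contributes a bounded amount to (15). Therefore
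$$\Lambda_n(d)\le\ell_n^\circ+\lfloor(d-d_0)/2\rfloor\log T_n+C_d\log\log n. \tag{24}$$

(III): *Lower bound.* Fix $k\ge0$. If $k=0$ or $T_n\le(\log n)^{10}$, set $\psi=0$ and use the true system. Otherwise take $\psi$ from Lemma 6. Let $P$ be the projection onto the first coordinate of $\mathbb R^m$, and consider
$$F=(I-\psi P)F_0,\qquad\Omega=I. \tag{25}$$

We first check that (25) belongs to $\Theta_{d_0+2k}(\delta_n)$. The filter $I-\psi P$ has a realization $(B_1,K_1,H_1)$ of the form (2). In it, $B_1$ is block diagonal, and its $i$-th block is $1-w$ times the rotation by $\omega_i$. The product (25) is realized by
$$B=\begin{pmatrix}B_0&0\\-K_1H_0&B_1\end{pmatrix},\qquad K=\begin{pmatrix}K_0\\K_1\end{pmatrix},\qquad H=\begin{pmatrix}H_0&H_1\end{pmatrix}.$$
Thus $\rho(B)<1$ and $\rho(B)\le1-\delta_n$. For $A=B+KH$,
$$\det(I-zA)=\det(I-zB)\det F(z)=\det(I-zB_1)\,(1-\psi(z))\,\det(I-zA_0).$$
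This has no zero in $|z|\le1$, so $\rho(A)<1$.

Next we bound the exact likelihood of this parameter $\theta$. Let $s$ have the stationary state distribution under $\theta$, which has mean zero. Jensen's inequality for the average over the initial state gives
$$\ell_n(\theta)\ge-\frac{nm}2\log(2\pi)-\frac12\|FX\|_{[n]}^2-\frac12\sum_{t\ge0}\mathbb E|HB^ts|^2. \tag{26}$$
Write $F(z)=\sum_jF^{(j)}z^j$, and let $X'$ be a stationary process generated by $\theta$. Then $HB^ts$ has the law of $-\sum_{i\ge1}F^{(t+i)}X'_{-i}$. The last sum in (26) is therefore at most
$$\sup_{|z|=1}\|F(z)^{-1}\|^2\,\sum_jj|F^{(j)}|^2.$$
The first factor is bounded because $\|\psi\|_1\le1/2$. The second is bounded by Minkowski's inequality, since $\sum_jj\psi_j^2\le1$ and the coefficients of $F_0$ decay geometrically.

By (2), $F_0X=\epsilon+\zeta$, where $\zeta=H_0(I-zB_0)^{-1}s_0$ decays geometrically. Hence
$$FX=(I-\psi P)\epsilon+(I-\psi P)\zeta.$$
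Almost surely $\sum_t|\epsilon_t||\zeta_t|<\infty$, and $\|\psi\|_1\max_{t<n}|\epsilon_t|\to0$. So, on expanding the square, all terms that involve $\zeta$ are $O(1)$. We obtain
$$\ell_n(\theta)\ge\ell_n^\circ+\langle\xi,\psi\xi\rangle_{[n]}-\tfrac12\|\psi\xi\|_{[n]}^2-O(1).$$
It follows that, almost surely for large $n$,
$$\Lambda_n(d_0+2k)\ge\ell_n^\circ+k\log T_n-(10k+1)\log\log n. \tag{27}$$
When $\psi$ comes from Lemma 6, this is (19). When $\psi=0$, it holds because $k\log T_n\le10k\log\log n$.

(IV): *Conclusion.* At $d=d_0$, inequalities (24) and (27) give $|\Lambda_n(d_0)-\ell_n^\circ|\le C\log\log n$. Statement (i) now follows from (24), (27) and the monotonicity of $\Lambda_n(d)$ in $d$. Statement (ii) follows from (23), and statement (iii) from (22). ∎

### A.3 Proof of Corollary 1

In all three parts, Theorem 1(ii) excludes the orders $d<d_0$ for large $n$.

(a) Since $c>\gamma/2$, there are $d_1>d_0$ and $\eta>0$ such that $c(d-d_0)\ge(\gamma/2+\eta)d$ for all $d\ge d_1$. By Theorem 1(iii) and the condition on $\bar d_n$,
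$$\Lambda_n(d)-\Lambda_n(d_0)\le d\,(\gamma/2+o(1))\log n$$
uniformly over $d_1\le d\le\bar d_n$. All these orders therefore lose to $d_0$ in (3). The finitely many orders $d_0<d<d_1$ lose to $d_0$ by (4).

(b) Fix $d\ge d_0$. By (4), the criterion at $d+2$ exceeds the criterion at $d$ by $(\gamma-2c+o(1))\log n$, which is eventually positive. Hence, for large $n$, the order $d$ is not selected if $d+2\le\bar d_n$. Both claims follow.

(c) If $\log T_n=O(\log\log n)$, then (4) shows that every sufficiently large $c'$ gives consistency. Otherwise $\log T_n/\log\log n\to\infty$ along a subsequence. Along it, (4) shows that $d_0+2$ eventually beats $d_0$, whatever $c'$ is. ∎

### A.4 Proof of Theorem 2

Use the realizations described in Section 3.1. Assumption 1 holds with $d_0=\max(p_0,q_0)$. In Lemma 5 we have $Q_a=\beta\alpha_0$ and $FF_0^{-1}=\alpha\beta_0/(\beta\alpha_0)$.

(I): *Fixed orders.* Fix $(p,q)$. The coefficients of $\alpha$ and $\beta$ are bounded. By (16), every limit point of competitive pairs satisfies $\alpha\beta_0=\beta\alpha_0$. Since $\alpha_0$ and $\beta_0$ are coprime, such a limit has the form $(\alpha_0u,\beta_0u)$ for a polynomial $u$ with $u(0)=1$.

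If $p<p_0$ or $q<q_0$, no such limit exists. In that case $\Lambda_n(p,q)\le\ell_n^\circ-\sqrt n$ for large $n$.

Otherwise $\deg u\le r=\min(p-p_0,q-q_0)$. As in Section A.2, for large $n$ a competitive model has at most $r$ eigenvalues of $B$ with modulus above $\rho_1$. Inequality (15) then gives
$$\Lambda_n(p,q)\le\ell_n^\circ+\lfloor r/2\rfloor\log T_n+O(\log\log n).$$

For the reverse inequality, note that $1-\psi$ in (25) is a ratio of polynomials of degree at most $2k$. Thus (25) is an admissible ARMA$(p_0+2k,q_0+2k)$ model. The proof of (27), with $k=\lfloor r/2\rfloor$, gives the matching lower bound. This proves (5).

(II): *Growing orders.* Let $p,q\le\bar d_n$, so that $D=\max(p,q)+d_0=o(\log n/\log\log n)$. Consider a competitive model. The polynomial
$$\alpha\beta_0-\beta\alpha_0=(FF_0^{-1}-1)\,Q_a$$
has degree at most $D$, and $\|Q_a\|_1\le2^D$. By (16), its modulus on $|z|\le3$ is at most
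$$6^D\sqrt{D+1}\,(\log n)^{CD}n^{-1/4}=n^{-1/4+o(1)}.$$

Choose $R\in(2,3)$ at distance at least $1/(2D+2)$ from the modulus of every zero of $\alpha\beta_0$. On the circle $|z|=R$, each factor $1-z/z_i$ of $\alpha\beta_0$ has modulus at least $1/(8D+8)$. Hence, on this circle,
$$|\alpha\beta_0|\ge(8D+8)^{-D}=n^{-o(1)}.$$
By Rouché's theorem, $Q_a$ and $\alpha\beta_0$ have the same number of zeros in $|z|<R$ when $n$ is large. This number is at most
$$\min(p+q_0,\,q+p_0)\le\tfrac12(p+q+p_0+q_0).$$

The same bound therefore applies to the number of $a_i$ with $|a_i|\ge1/2$. At most half of those lie in the open upper half-plane, and each has $\tau_n(a_i)\le CT_n$. The other points have $\tau_n(a_i)\le2$. By (15),
$$\Lambda_n(p,q)\le\ell_n^\circ+\tfrac14(p+q+p_0+q_0)\log T_n+C(1+D^2)\log\log n \tag{28}$$
for large $n$, uniformly over $p,q\le\bar d_n$. Models that are not competitive satisfy this bound trivially.

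(III): *Conclusion.* Suppose $c>\gamma/4$. By (28), there is a constant $s_1$ such that, for large $n$, every admissible pair with $p+q\ge s_1$ loses to $(p_0,q_0)$. Only finitely many other pairs remain. Those with $p<p_0$ or $q<q_0$ lose by part (I). The rest lose by (5), because
$$\lfloor r/2\rfloor\le\tfrac14\{(p-p_0)+(q-q_0)\}.$$

Suppose instead that $c<\gamma/4$. By (5), the criterion at $(p_0+2,q_0+2)$ exceeds the criterion at $(p_0,q_0)$ by $(\gamma-4c+o(1))\log n$. The true pair is therefore not selected for large $n$. ∎
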